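\documentclass{article}

\usepackage{amsmath,amssymb,booktabs,hyperref}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{Profitable Bandits: A Short Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the profitable bandit problem of Achab, Cl\'emen\c{c}on and Garivier, an agent may pull any set of arms, and each pull returns a batch of rewards at a known expected price. Their main result bounds the regret of \textsc{kl-UCB}, \textsc{Bayes-UCB} and \textsc{Thompson Sampling} in exponential families. We give a short proof that imports no result from the bandit literature. One counting argument handles the non-profitable arms for all three strategies, and one likelihood ratio identity controls the profitable arms. The bounds come out stronger: asymptotic optimality holds for random batch sizes, and for every proper prior of full support. One of the original claims, on \textsc{Thompson Sampling} with the Jeffreys prior, is false for exponential rewards. We give the counterexample and prove the claim under a condition that is necessary as well as sufficient.
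\end{abstract}

\section{Introduction}

\subsection{Motivation}

A lender learns about a category of clients only by lending to it. Achab, Cl\'emen\c{c}on and Garivier \cite{ACG} modelled this situation as a bandit problem in which each arm is compared with a known threshold. They analyzed three strategies by adapting, for each one, the proof designed for the classical multi-armed bandit.

A known threshold allows a more direct treatment. All three strategies compute a score measuring how plausible it is that the arm is profitable, and compare it with a level. Working with this score, we obtain the results of \cite{ACG} from textbook tools: the inequalities of Markov, Chernoff and Jensen, the law of large numbers and optional stopping. Our Theorems \ref{thm:lower}--\ref{thm:ts} bear the same numbers as their counterparts in the May 2018 version of \cite{ACG}, to which all comparisons refer.

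\subsection{Model}

Each arm $a\in\{1,\dots,K\}$ has a known threshold $\tau_a$ and an i.i.d.\ sequence of rewards $X_{a,1},X_{a,2},\dots$ with law $\nu_a$ and mean $\mu_a$. At round $t$ the agent selects a set $A_t$ of arms, using past observations and possibly some randomization. Each $a\in A_t$ then reveals its next $C_a(t)$ rewards, where $1\le c_a^-\le C_a(t)\le c_a^+$ and $\E[C_a(t)]\le\tilde c_a^+$. Rewards, batch sizes and randomization are mutually independent. (The text of \cite{ACG} says ``pairwise'', but its proofs use mutual independence too.)

Let $N_a(t)$ be the number of rewards revealed by arm $a$ in the first $t$ rounds. With $\tilde C_a(T)=\sum_{t\le T}\E[C_a(t)]$ and $\Delta_a=\mu_a-\tau_a$, the regret is
\[
R_T=\sum_{a:\,\Delta_a>0}\Delta_a\big(\tilde C_a(T)-\E[N_a(T)]\big)+\sum_{a:\,\Delta_a<0}|\Delta_a|\,\E[N_a(T)].
\]
The arms in the first sum are \emph{profitable} and those in the second are \emph{non-profitable}. Arms with $\Delta_a=0$ play no role.

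From now on we fix an arm and drop the subscript $a$. We write $\hat\mu_n$ for the mean of $X_1,\dots,X_n$, and $M(T)$ for the number of rounds up to $T$ at which the arm is skipped. Two facts follow from the definitions.
\begin{itemize}
\item[(F1)] $C(t)$ is independent of $A_t$ and of the past. So rounds selected before their batch is drawn carry, in expectation, at most $\tilde c^+$ rewards each. In particular,
\[
\E[M(T)]\le\tilde C(T)-\E[N(T)]\le\tilde c^+\,\E[M(T)].
\]
\item[(F2)] Let $\mathcal G_n$ be generated by $X_1,\dots,X_n$, all batch sizes, the randomization and the rewards of the other arms. Then $N(t)$ is a bounded $(\mathcal G_n)$-stopping time, since $\mathcal G_n$ suffices to run the strategy until it asks for $X_{n+1}$.
\end{itemize}

\subsection{Applicative example}

Suppose that each loan is either repaid with interest or lost. After rescaling, the rewards are Bernoulli and $\tau$ is the break-even repayment rate. Let the true rate be $\mu>\tau$, and consider two wrong guesses $x<\tau<y<\mu$. Each client multiplies the likelihood ratio of $x$ against $y$ by a factor whose mean is
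\[
\mu\,\frac xy+(1-\mu)\,\frac{1-x}{1-y}=1-\frac{(y-x)(\mu-y)}{y(1-y)}<1.
\]
By Jensen's inequality this contraction survives averaging over $x$ and $y$. Hence the posterior odds against profitability decay geometrically in expectation. Under \textsc{Thompson Sampling} these odds are the mean waiting time until the next loan, so the number of missed rounds is bounded in mean by a geometric series. This is the main idea of the paper.

\subsection{State of the art}

The upper bounds of \cite{ACG} rest on a self-normalized deviation inequality \cite{CGMMS}, on two-sided bounds for posterior tails \cite{Kaufmann}, and on the posterior concentration theorem of \cite{KKM}. For \textsc{Thompson Sampling} they also use the Bernstein--von Mises theorem and a preliminary polynomial lower bound on the number of pulls. We cite none of these in our proofs.

The reduction of \textsc{Thompson Sampling} to expected posterior odds is due to Agrawal and Goyal \cite{AG12,AG13}, who estimate the odds of Beta posteriors through binomial sums. Simpler analyses for exponential families appear in \cite{Jin} and \cite{BSH}, but for modified algorithms. The closest precedent for our contraction argument (Lemma \ref{lem:contract}) is by Liu and Li \cite{LL}: on a countable parameter set, the inverse posterior mass of the true parameter is a martingale. We replace the true parameter by an interval lying strictly between it and the threshold. This suits continuous priors and makes the martingale property a strict contraction. The Jeffreys prior was already known to explore too little in some two-parameter models \cite{HT,LHCS}.

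The other ingredients are variations on known ones. Lemma \ref{lem:count} is the counting argument of \cite{GC}, applied to observations instead of pulls. Lemma \ref{lem:dev} is a version of the deviation inequality of \cite{GC,CGMMS}, with peeling replaced by one integration, as in the method of mixtures \cite{Robbins,KK}. Lemmas \ref{lem:laplace} and \ref{lem:tail} are Laplace estimates, playing the part of the posterior bounds of \cite{KKM,Kaufmann}.

Section \ref{sec:lower} states the lower bound and Section \ref{sec:prelim} puts the strategies in a common form. Sections \ref{sec:kl}, \ref{sec:bayes} and \ref{sec:ts} treat them in turn, and Section \ref{sec:opt} deduces asymptotic optimality. Complete proofs are in the Appendix.

\section{Lower Bound}
\label{sec:lower}

Let $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_K$, where each $\mathcal D_a$ is an arbitrary set of pairs $(\nu_a,\tau_a)$.

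\begin{definition}
A strategy is uniformly efficient if, on every problem in $\mathcal D$ and for every $\alpha\in\,]0,1]$, non-profitable arms satisfy $\E[N(T)]=o(T^\alpha)$ and profitable arms satisfy $\tilde C(T)-\E[N(T)]=o(T^\alpha)$.
\end{definition}

Since $T\le\tilde C(T)\le c^+T$, this is equivalent to the definition in \cite{ACG}.

\begin{theorem}
\label{thm:lower}
Under a uniformly efficient strategy, every non-profitable arm $a$ of a problem in $\mathcal D$ satisfies
\[
\liminf_{T\to\infty}\frac{\E[N(T)]}{\log T}\ge\frac1{\mathcal K_{\inf}(\nu,\tau)},
\]
where $\mathcal K_{\inf}(\nu,\tau)$ is the infimum of $\mathrm{KL}(\nu,\nu')$ over the laws $\nu'$ of mean larger than $\tau$ such that $(\nu',\tau)\in\mathcal D_a$.
\end{theorem}

The proof is the change of measure of Lai and Robbins \cite{LR}. We include it for completeness.

\section{Preliminaries}
\label{sec:prelim}

\subsection{One-dimensional Exponential Family}

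\noindent{\bf Definition and properties.}
The reward law belongs to a family with densities $e^{\ell_u(x)}$ with respect to a fixed measure, where
\[
\ell_u(x)=ux-F(u),
\]
$u$ ranges over an open interval $\Theta$, and $F''$ is continuous and positive. The means fill the interval $J=F'(\Theta)$, which contains $\tau$. We write $\theta_y$ for the parameter with mean $y$, and set $\theta=\theta_\mu$ and $\lambda=\theta_\tau$. The divergence
\[
d(x,y)=\sup_{u\in\Theta}\{\ell_u(x)-\ell_{\theta_y}(x)\}
\]
is, for $x\in J$, the Kullback--Leibler divergence between the laws of means $x$ and $y$. Since $u\mapsto\ell_u(x)$ is concave with slope $x-\tau$ at $\lambda$,
\begin{equation}
\label{eq:dplus}
d^+(x,\tau):=d(x,\tau)\,\I\{x<\tau\}=\sup_{u\le\lambda}\{\ell_u(x)-\ell_\lambda(x)\}.
\end{equation}

The formula $\E[e^{sX_1}]=e^{F(\theta+s)-F(\theta)}$ gives Chernoff's bound, $\P(\hat\mu_n>r)\le e^{-nd(r,\mu)}$ for $r>\mu$. It also gives our main identity: for $u\le v\le\theta$,
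\begin{equation}
\label{eq:rho}
\begin{split}
\rho(u,v):=\E\big[e^{\ell_u(X_1)-\ell_v(X_1)}\big]
&=e^{F(\theta+u-v)-F(\theta)-F(u)+F(v)}\\
&=\exp\Big(-\int_u^v\big[F'(s+\theta-v)-F'(s)\big]\,ds\Big).
\end{split}
\end{equation}
Thus $\rho$ is continuous and nondecreasing in $u$, and $\rho(u,v)<1$ when $u<v<\theta$. The inequality $\rho\le1$ is familiar from one-sided sequential testing.

\medskip
\noindent{\bf Posteriors.}
A \emph{prior} is a measure $\pi$ on $\Theta$ that charges every open interval. Put
\[
Z_n(B,x)=\int_Be^{n\ell_u(x)}\,\pi(du),\qquad\Theta_-=\{u\in\Theta:u<\lambda\},\qquad\Theta_+=\Theta\setminus\Theta_-.
\]
As in \cite{KKM}, $\pi$ may be improper, provided that $Z_1(\Theta,X_1)<\infty$ almost surely. All later posteriors are then almost surely proper. The convex set $\{x:Z_1(\Theta,x)<\infty\}$ has full measure under every law of the family, so it contains $J$. Hence $Z_n(\Theta,x)<\infty$ for $x\in J$ and $n\ge1$, and $\pi$ is finite on compact sets.

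After $n$ rewards with mean $x$, the posterior probability of $\Theta_+$ and the odds against it are
\[
q_n(x)=\frac{Z_n(\Theta_+,x)}{Z_n(\Theta,x)},\qquad O_n(x)=\frac{Z_n(\Theta_-,x)}{Z_n(\Theta_+,x)}=\frac1{q_n(x)}-1.
\]
We will use the monotone likelihood ratio property:
\begin{itemize}
\item[(F3)] If $B$ lies to the left of $B'$, then $Z_n(B,x)/Z_n(B',x)$ is nonincreasing in $x$.
\end{itemize}
To see it, multiply both integrals by $e^{-nsx}$, where $s$ separates $B$ from $B'$. The numerator becomes nonincreasing and the denominator nondecreasing.

\subsection{Index Policies}

The strategies of \cite{ACG} pull every arm at round $1$. At round $t+1$ they pull an arm when its index is at least $\tau$. In all three cases this rule can be written
\begin{equation}
\label{eq:rule}
a\in A_{t+1}\iff p_{N(t)}\big(\hat\mu_{N(t)}\big)\ge U_t,
\end{equation}
with a nondecreasing \emph{score} $p_n$ and a \emph{level} $U_t$:
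\begin{center}
\begin{tabular}{lll}
\toprule
Strategy & Score $p_n(x)$ & Level $U_t$\\
\midrule
\textsc{kl-UCB-4P} & $e^{-nd^+(x,\tau)}$ & $1/g(t)$\\
\textsc{Bayes-UCB-4P} & $q_n(\bar x)$ & $1/g(t)$\\
\textsc{TS-4P} & $q_n(x)$ & i.i.d.\ uniform on $[0,1]$\\
\bottomrule
\end{tabular}
\end{center}
Here $g(t)=t(\log t)^c$ with $c\ge0$, and $\bar x$ is a clipped version of $x$ defined in Section \ref{sec:bayes}. The first two indices may be undefined for $t\le2$. There, any convention with $U_t\ge1/g(3)$ will do.

The bounds for non-profitable arms are expressed through
\[
m_T=(1+\epsilon)\,\frac{\log T+c\log\log T}{d(\mu,\tau)},\qquad
\Phi(m)=\min\Big\{m+c^+,\ \tilde c^+\Big(1+\frac m{c^-}\Big)\Big\}.
\]
The second term of the minimum gives the bounds of \cite{ACG}. The first removes their factor $\tilde c^+/c^-$.

\section{The \textsc{kl-UCB-4P} Algorithm}
\label{sec:kl}

With $n=N(t)$, the index is $\sup\{y\ge\hat\mu_n:n\,d(\hat\mu_n,y)\le\log g(t)\}$. It is at least $\tau$ exactly when $n\,d^+(\hat\mu_n,\tau)\le\log g(t)$, which is \eqref{eq:rule}.

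\subsection{Analysis for one-dimensional exponential family}

\begin{theorem}
\label{thm:kl}
Under \textsc{kl-UCB-4P}, the following hold for all $T\ge3$.\\
(i). If $\mu<\tau$ and $\epsilon>0$, then
\[
\E[N(T)]\le\Phi(m_T)+\tilde c^+H_1T^{-\beta},
\]
where $H_1,\beta>0$ depend only on $\epsilon,\mu,\tau$ and the family.\\
(ii). If $\mu>\tau$ and $c\ge3$, then
\[
\tilde C(T)-\E[N(T)]\le\tilde c^+\{9e\log\log T+c^++2\}.
\]
\end{theorem}

This implies Theorem 3 of \cite{ACG}, whose part (ii) has $e(2c+3)\ge9e$ as the coefficient of $\log\log T$.

\subsection{Sketch of proof}

(i). Fix $r$ slightly above $\mu$. With $n>m_T$ rewards in hand, a further pull requires $\hat\mu_n>r$. Each $n$ serves for at most one pull, so it is enough to sum Chernoff's bound over $n$.

(ii). By \eqref{eq:rho} and optional stopping, a Chernoff-type bound holds at the random sample size $N(t)$ for each deviation level $y$. Integrating it against $dy/y$ bounds the probability of a skip by $9e/(t\log t)$.

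\subsection{Extension to General Bounded Rewards}

The proof of Theorem \ref{thm:kl} uses the reward law only through the inequality $\E[e^{sX_1}]\le e^{F(\theta+s)-F(\theta)}$. Rewards in $[0,1]$ satisfy it for the Bernoulli family, by convexity, and for the Gaussian family of variance $1/4$, by Hoeffding's lemma. The theorem therefore holds for such rewards with the Bernoulli divergence or with $d(x,y)=2(x-y)^2$.

\section{The \textsc{Bayes-UCB-4P} Algorithm}
\label{sec:bayes}

\subsection{Analysis}

The setting is that of \cite{Kaufmann,ACG}. The prior is proper, $\mu$ lies in a known interval $[\mu_0^-,\mu_0^+]\subset J$, and $\bar x$ is the point of this interval nearest to $x$. The index is the quantile of order $1-1/g(t)$ of the posterior law of the mean, computed from the clipped empirical mean. It is at least $\tau$ exactly when \eqref{eq:rule} holds.

Call the prior \emph{regular} if it has a density that is bounded, and bounded away from zero, on compact sets. Every continuous positive density qualifies.

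\begin{theorem}
\label{thm:bayes}
Under \textsc{Bayes-UCB-4P}, with any proper prior and any $c\ge0$, the following hold.\\
(i). If $\mu<\tau$ and $\epsilon>0$, the bound of Theorem \ref{thm:kl}(i) is valid for all $T$ larger than a problem-dependent constant.\\
(ii). If $\mu>\tau$, there is a constant $H_2$ such that, for all $T$,
\[
\tilde C(T)-\E[N(T)]\le\tilde c^+\{H_2+c^+\}.
\]
If $c\ge5$ and the prior is regular, $H_2$ depends only on the family, the prior and $\mu_0^\pm$.
\end{theorem}

Theorem 4(ii) of \cite{ACG} gives the bound $\tilde c^+\{2ecA^{-1}\log\log T+t_a+1\}$ for $c\ge5$ and $T\ge t_a\ge\max(3,c^+)$, with an unspecified constant $A$. It follows from ours with $A=1/H_2$, because $2ec\log\log3>1$. Some regularity of the prior is implicit in \cite{ACG}: without any, $A$ cannot be independent of $\mu$ (Remark \ref{rem:regular}).

\subsection{Sketch of proof}

(i). Since the score is monotone, we need to bound it only at the single deterministic point $r$. A crude Laplace estimate does this, and the previous count applies unchanged.

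(ii). With $n$ rewards in hand, the arm can be skipped only while $t$ is smaller than the inverse of the score. The number of skips is thus bounded by a sum of posterior odds, and these decay geometrically in mean. For the last assertion, we check that the arm is eventually pulled whenever \textsc{kl-UCB-4P} with $c=4$ would pull it on the same data.

\section{The \textsc{TS-4P} Algorithm}
\label{sec:ts}

\subsection{Analysis}

The index is the mean associated with a parameter drawn from the posterior. The arm is therefore pulled with probability $q_{N(t)}(\hat\mu_{N(t)})$, as in \eqref{eq:rule}. In \cite{ACG} the prior is the Jeffreys prior $\sqrt{F''(u)}\,du$. Here it is arbitrary.

\begin{theorem}
\label{thm:ts}
Under \textsc{TS-4P}, with any prior, the following hold.\\
(i). If $\mu<\tau$ and $\epsilon>0$, there is a constant $H_3$ such that, for all $T$,
\[
\E[N(T)]\le(1+\epsilon)\,\frac{\log T}{d(\mu,\tau)}+H_3.
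\]
(ii). If $\mu>\tau$, then $\tilde C(T)-\E[N(T)]$ is bounded in $T$ if and only if the wait between the first two pulls has finite mean, that is,
\begin{equation}
\label{eq:wait}
\E\big[O_{C(1)}(\hat\mu_{C(1)})\big]<\infty.
\end{equation}
This holds whenever $\pi(\Theta_-)<\infty$, and so for every proper prior. It also holds for the Jeffreys priors of the Bernoulli, Poisson and Gaussian families.
\end{theorem}

Theorem 5(ii) of \cite{ACG} claims boundedness for the Jeffreys prior of every family. That claim is false, so a condition such as \eqref{eq:wait} cannot be avoided.

\begin{remark}[Counterexample]
\label{rem:counter}
\normalfont
Take exponential rewards with mean $\mu>\tau>0$, and $C(t)=1$. Then $F(u)=-\log(-u)$ and the Jeffreys prior is $du/|u|$. After one reward $x$, the posterior law of $-u$ is exponential with rate $x$, so $1-q_1(x)=e^{-x/\tau}$. Rounds $2,\dots,k+1$ are all skipped with probability $\E[e^{-kX_1/\tau}]=\tau/(\tau+k\mu)$. Therefore
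\[
\tilde C(T)-\E[N(T)]\ge\sum_{k=1}^{T-1}\frac\tau{\tau+k\mu}\sim\frac\tau\mu\log T.
\]
The faulty step in \cite{ACG} is the last display of its appendix, which bounds $\E[(1-q)^k]$ by $(\E[1-q])^k$ for a random posterior probability $q$.
\end{remark}

\subsection{Sketch of proof}

(i). On average, at most one of the first $T$ levels falls below $1/T$. At all other rounds the count made for \textsc{Bayes-UCB-4P} applies, with $c=0$.

(ii). With $n$ rewards in hand, the mean number of skips before the next pull is $O_n(\hat\mu_n)$. We sum the same geometric series as before. For an improper prior, the series is started after the first batch.

\section{Asymptotic Optimality}
\label{sec:opt}

Consider \textsc{kl-UCB-4P} with $c\ge3$, or \textsc{Bayes-UCB-4P} with $c\ge0$, or \textsc{TS-4P} with \eqref{eq:wait} satisfied by the profitable arms. Using $\Phi(m)\le m+c^+$ in Theorems \ref{thm:kl}--\ref{thm:ts} and letting $\epsilon\to0$, we get
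\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{a:\,\mu_a<\tau_a}\frac{|\Delta_a|}{d(\mu_a,\tau_a)}.
\]
In an exponential family, $\mathcal K_{\inf}(\nu_a,\tau_a)=d(\mu_a,\tau_a)$, since $d(\mu_a,\cdot)$ is continuous and increasing to the right of $\mu_a$. The bound therefore matches Theorem \ref{thm:lower} for all bounded batch sizes. In \cite{ACG} each term carries an extra factor $\tilde c_a^+/c_a^-$, and optimality is obtained for constant batch sizes only.

\section{Conclusion}

The regret bounds for profitable bandits follow from the monotonicity of a score and from the identity \eqref{eq:rho}. This route also shows that random batch sizes cost nothing at first order. For \textsc{Thompson Sampling}, it identifies the only obstacle to bounded regret on a profitable arm: an improper prior may give the first wait an infinite mean.

\begin{thebibliography}{99}

\bibitem{ACG} M.~Achab, S.~Cl\'emen\c{c}on and A.~Garivier. Profitable bandits. arXiv:1805.02908, May 2018. A later version appeared in \emph{ACML}, PMLR 95:694--709, 2018.

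\bibitem{AG12} S.~Agrawal and N.~Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. \emph{COLT}, 2012. arXiv:1111.1797.

\bibitem{AG13} S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. \emph{AISTATS}, 2013. arXiv:1209.3353.

\bibitem{BSH} D.~Baudry, K.~Suzuki and J.~Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058.

\bibitem{CGMMS} O.~Capp\'e, A.~Garivier, O.-A.~Maillard, R.~Munos and G.~Stoltz. Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Annals of Statistics}, 41, 2013.

\bibitem{GC} A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011. arXiv:1102.2490.

\bibitem{HT} J.~Honda and A.~Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. \emph{AISTATS}, 2014. arXiv:1311.1894.

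\bibitem{Jin} T.~Jin, P.~Xu, X.~Xiao and A.~Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. \emph{NeurIPS}, 2022. arXiv:2206.03520.

\bibitem{Kaufmann} E.~Kaufmann. On Bayesian index policies for sequential resource allocation. \emph{Annals of Statistics}, 46, 2018. arXiv:1601.01190.

\bibitem{KK} E.~Kaufmann and W.~Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. arXiv:1811.11419.

\bibitem{KKM} N.~Korda, E.~Kaufmann and R.~Munos. Thompson sampling for 1-dimensional exponential family bandits. \emph{NIPS}, 2013. arXiv:1307.3400.

\bibitem{LR} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem{LHCS} J.~Lee, J.~Honda, C.-K.~Chiang and M.~Sugiyama. Optimality of Thompson sampling with noninformative priors for Pareto bandits. arXiv:2302.01544.

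\bibitem{LL} C.-Y.~Liu and L.~Li. On the prior sensitivity of Thompson sampling. arXiv:1506.03378.

\bibitem{Robbins} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41, 1970.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:lower}}

Take $\nu'$ as in the definition of $\mathcal K_{\inf}$, with $k=\mathrm{KL}(\nu,\nu')<\infty$. If there is none, the claim is trivial. Let $\P'$ and $\E'$ refer to the problem in which $\nu'$ replaces $\nu$. Fix $\epsilon\in\,]0,1[$ and set
\[
m=\Big\lfloor\frac{(1-\epsilon)\log T}k\Big\rfloor,\qquad S=\{N(T)\le m\},\qquad L=\sum_{i\le m}\log\frac{d\nu}{d\nu'}(X_i).
\]
By (F2), $S\in\mathcal G_m$, so
\[
\P(S)\le\P\big(L>(1-\epsilon/2)\log T\big)+T^{1-\epsilon/2}\,\P'(S).
\]
The first term tends to $0$ by the law of large numbers. So does the second, since Markov's inequality and uniform efficiency give
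\[
\P'(S)\le\frac{\tilde C(T)-\E'[N(T)]}{T-m}=o(T^{\epsilon/2-1}).
\]
Hence $\E[N(T)]\ge(1-o(1))\,m$. Let $\epsilon\to0$ and optimize over $\nu'$.\hfill\BlackBox

\subsection{Proof of Theorem \ref{thm:kl}}

(i). Let $\mu<\tau$ and $\epsilon>0$. Put $\kappa=d(\mu,\tau)/(1+\epsilon)$, so that $m_T=\log g(T)/\kappa$. By continuity, fix $r\in\,]\mu,\tau[$ with $d(r,\tau)>\kappa$. Set
\[
H_1=\big(1-e^{-d(r,\mu)}\big)^{-1},\qquad\beta=d(r,\mu)/\kappa.
\]
These choices, and the next lemma, serve for all three strategies.

\begin{lemma}
\label{lem:count}
If $T\ge3$ and $p_n(r)\le e^{-n\kappa}$ for all $n>m_T$, then
\[
\E[N(T)]\le\Phi(m_T)+\tilde c^+\Big\{H_1T^{-\beta}+\sum_{t<T}\P\big(U_t<1/g(T)\big)\Big\}.
\]
\end{lemma}

\begin{proof}
If $n>m_T$ and $\hat\mu_n\le r$, then $p_n(\hat\mu_n)\le p_n(r)<1/g(T)$. So a pull made at round $t+1$ with $n$ rewards in hand is of one of three kinds:
\[
n\le m_T;\qquad n>m_T\text{ and }\hat\mu_n>r;\qquad U_t<1/g(T).
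\]
Pulls of the first kind bring at most $m_T+c^+$ rewards in all, and there are at most $1+m_T/c^-$ of them. Each $n$ serves for at most one pull, so the mean number of pulls of the second kind is at most $\sum_{n>m_T}e^{-nd(r,\mu)}\le H_1T^{-\beta}$. The sum in the statement bounds the mean number of pulls of the third kind. Conclude by (F1).
\end{proof}

For \textsc{kl-UCB-4P}, $p_n(r)=e^{-nd(r,\tau)}\le e^{-n\kappa}$ for all $n$, and no level $U_t$ with $t<T$ is below $1/g(T)$. This proves (i).

\medskip
\noindent(ii). We bound the probability of a skip.

\begin{lemma}
\label{lem:dev}
Let $\mu>\tau$, $t\ge\max(4,c^+)$ and $z=\log t+b\log\log t$ with $b\in\{3,4\}$. Then
\[
\P\big(N(t)\,d^+(\hat\mu_{N(t)},\tau)>z\big)\le\frac{9e}{t(\log t)^{b-2}}.
\]
\end{lemma}

\begin{proof}
Write $N=N(t)$ and $D=d^+(\hat\mu_N,\tau)$. Note that $1\le N\le t^2$ and $2\le z\le3\log t$. For $u<\lambda$, the process $\exp\{n(\ell_u-\ell_\lambda)(\hat\mu_n)\}$ is a supermartingale by \eqref{eq:rho}. Stopping it at $N$ gives, for every $y>0$,
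\[
\E\big[e^{yN}\,\I\{(\ell_u-\ell_\lambda)(\hat\mu_N)>y\}\big]\le1.
\]
The sets $\{x:(\ell_u-\ell_\lambda)(x)>y\}$ are left half-lines, hence nested. By \eqref{eq:dplus} their union is $\{x:d^+(x,\tau)>y\}$. Monotone convergence yields
\[
\E\big[e^{yN}\,\I\{D>y\}\big]\le1.
\]
Integrate this against $dy/y$ over $[z/t^3,z]$, which has mass $3\log t$. The range contains $[(z-1)/N,z/N]$, which has mass at least $1/z$. If $ND>z$, then $e^{yN}\I\{D>y\}\ge e^{z-1}$ on this subinterval. Therefore $z^{-1}e^{z-1}\,\P(ND>z)\le3\log t$, and the claim follows.
\end{proof}

At most $c^++2$ integers $t\ge1$ are smaller than $\max(4,c^+)$. For the others, since $c\ge3$, a skip at round $t+1$ implies the event of Lemma \ref{lem:dev} with $b=3$. Thus
\[
\E[M(T)]\le c^++2+\sum_{4\le t<T}\frac{9e}{t\log t}\le c^++2+9e\log\log T,
\]
and (F1) gives (ii).\hfill\BlackBox

\subsection{Proof of Theorem \ref{thm:bayes}}

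The first two lemmas hold for any prior, proper or not.

\begin{lemma}
\label{lem:laplace}
Let $x\in J$ and $0<k<d(x,\tau)$. Let $B$ be the one of $\Theta_-,\Theta_+$ that does not contain $\theta_x$. Then $Z_n(B,x)/Z_n(\Theta,x)\le e^{-nk}$ for all large $n$.
\end{lemma}

\begin{proof}
By concavity, $\ell_u(x)\le\ell_\lambda(x)$ on $B$, so $Z_n(B,x)\le Z_1(\Theta,x)\,e^{(n-1)\ell_\lambda(x)}$. For $k<k'<d(x,\tau)$, the set $V=\{u:\ell_u(x)>\ell_\lambda(x)+k'\}$ is open and nonempty, and $Z_n(\Theta,x)\ge\pi(V)\,e^{n\ell_\lambda(x)+nk'}$. The ratio is therefore $O(e^{-nk'})$.
\end{proof}

\begin{lemma}
\label{lem:contract}
Let $B,I\subset\Theta$ be intervals of positive length, with $I$ compact and contained in $]\sup B,\theta[$. Put
\[
W_n(B,I)=\frac{Z_n(B,\hat\mu_n)}{Z_n(I,\hat\mu_n)},\qquad W_0(B,I)=\frac{\pi(B)}{\pi(I)}.
\]
There is $\gamma<1$ such that $\E[W_{n+1}\mid\mathcal G_n]\le\gamma W_n$ for all $n\ge0$.
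\end{lemma}

\begin{proof}
We may assume $W_n<\infty$. Let $\pi_B$ and $\pi_I$ be the posterior after $n$ rewards, conditioned on $B$ and on $I$. With $X=X_{n+1}$, Jensen's inequality for $s\mapsto1/s$ gives
\[
\frac{W_{n+1}}{W_n}=\frac{\int e^{\ell_u(X)}\,\pi_B(du)}{\int e^{\ell_v(X)}\,\pi_I(dv)}\le\iint e^{\ell_u(X)-\ell_v(X)}\,\pi_B(du)\,\pi_I(dv).
\]
By \eqref{eq:rho}, the conditional mean of the right side is at most $\gamma=\max_{v\in I}\rho(\sup B,v)<1$.
\end{proof}

When $\mu>\tau$, fix a compact interval $I\subset\,]\lambda,\theta[$ of positive length. Then $O_n(\hat\mu_n)\le W_n(\Theta_-,I)$, and Lemma \ref{lem:contract} gives
\begin{equation}
\label{eq:odds}
\sum_{n\ge1}\E[O_n(\hat\mu_n)]\le\frac{\pi(\Theta_-)}{(1-\gamma)\,\pi(I)}.
\end{equation}
We now prove the theorem.

\medskip
\noindent(i). Since $r>\mu\ge\mu_0^-$, we have $\bar r\le r$. By (F3) and Lemma \ref{lem:laplace}, $p_n(r)\le q_n(r)\le e^{-n\kappa}$ for all large $n$. So Lemma \ref{lem:count} applies for large $T$, and its last sum is again zero.

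\medskip
\noindent(ii). Suppose that round $t+1$ is skipped, with $t\ge3$ and $N(t)=n$. The clipped mean is at least $\min(\hat\mu_n,\mu)$, so by (F3),
\[
t\le g(t)<\frac1{p_n(\hat\mu_n)}\le1+O_n(\hat\mu_n)+O_n(\mu).
\]
For each $n$ there are at most $O_n(\hat\mu_n)+O_n(\mu)$ such integers $t$. Hence
\[
\E[M(T)]\le2+\sum_{n\ge1}\E[O_n(\hat\mu_n)]+\sum_{n\ge1}O_n(\mu).
\]
The first series converges by \eqref{eq:odds} and the second by Lemma \ref{lem:laplace}. With (F1), this proves the bound in (ii).

The next lemma is needed only to make $H_2$ independent of $\mu$ and $\tau$.

\begin{lemma}
\label{lem:tail}
For a regular proper prior there is $\delta>0$, depending only on the family, the prior and $\mu_0^\pm$, with the following property. If $x\in[\mu_0^-,\mu_0^+]$, $\tau\le\mu_0^+$, $n\ge1$, $z\ge1$ and $n\,d^+(x,\tau)\le z$, then $q_n(x)\ge\delta e^{-z}/\sqrt z$.
\end{lemma}

\begin{proof}
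Implicit constants depend on the same data as $\delta$. Fix $\eta>0$ such that $\Lambda=[\theta_{\mu_0^-}-\eta,\theta_{\mu_0^+}+\eta]\subset\Theta$. The posterior is proportional to $e^{-nh}\pi$, where $h(u)=\ell_{\theta_x}(x)-\ell_u(x)$. We have $h(\theta_x)=h'(\theta_x)=0$ and $h''=F''$. So $h(u)\gtrsim(u-\theta_x)^2$ and $|h'(u)|\lesssim|u-\theta_x|$ on $\Lambda$, and $h\gtrsim1$ outside $\Lambda$. It follows that $\int e^{-nh}\,d\pi\lesssim1/\sqrt n$.

Let $s=\max(\theta_x,\lambda)$. Then $nh(s)=n\,d^+(x,\tau)\le z$, so $s-\theta_x\lesssim\sqrt{z/n}$. On the interval $[s,s+\eta/\sqrt{nz}]\subset\Lambda\cap\Theta_+$ we thus have $h'\lesssim\sqrt{z/n}$, and hence $nh\le z+O(1)$. Therefore $\int_{\Theta_+}e^{-nh}\,d\pi\gtrsim e^{-z}/\sqrt{nz}$. Divide the two estimates.
\end{proof}

Let $c\ge5$, $t_0=e^{3/\delta^2}$, $t\ge\max(4,c^+,t_0)$ and $z=\log t+4\log\log t$. Clipping does not increase $d^+(\cdot,\tau)$, because $\tau<\mu_0^+$. Outside the event of Lemma \ref{lem:dev} with $b=4$, the score is therefore at least
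\[
\frac\delta{t(\log t)^4\sqrt{3\log t}}\ge\frac1{g(t)},
\]
and the arm is pulled. So we may take $H_2=2+t_0+9e\sum_{t\ge4}t^{-1}(\log t)^{-2}$.\hfill\BlackBox

\begin{remark}
\label{rem:regular}
\normalfont
A positive density alone does not give a bound uniform in $\mu$. Take Gaussian rewards of variance $1$, with $C(t)=1$, $\tau=0$ and $\mu_0^\pm=\pm1$. Let the prior density be proportional to $1$ on $[-1,0]$ and to $e^{-1/u}$ on $]0,1]$. Put $\mu=1/T$ and $n=\lfloor T/2\rfloor$. Splitting $\Theta_+$ at $n^{-1/3}$ gives $q_n(\mu)=O(\sqrt n\,e^{-n^{1/3}/8})$, which is below $1/g(T)$ for large $T$. The event $\hat\mu_n\le\mu$ has probability $1/2$ and then forces $N(T)\le n$. So $\E[M(T)]\ge T/4$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:ts}}

(i). Take $c=0$, so that $g(T)=T$. By Lemma \ref{lem:laplace}, Lemma \ref{lem:count} applies for large $T$, and its last sum is at most $1$. The remaining values of $T$ are absorbed in $H_3$, since $N(T)\le c^+T$.

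\medskip
\noindent(ii). Condition on all rewards and batch sizes. Once $n$ rewards are in hand, the number of skips before the next pull is geometric with mean $O_n(\hat\mu_n)$. Hence
\[
\E\big[O_{C(1)}(\hat\mu_{C(1)})\big]\le\sup_T\E[M(T)]\le\E\Big[\sum_{n\ge C(1)}O_n(\hat\mu_n)\Big].
\]
By (F1), the left inequality shows that \eqref{eq:wait} is necessary. If $\pi(\Theta_-)<\infty$, the right side is finite by \eqref{eq:odds}, and we are done. This covers all proper priors, including the Bernoulli Jeffreys prior. It also covers the Poisson Jeffreys prior $e^{u/2}du$.

For a general prior, assume \eqref{eq:wait}. Pick $s\in\Theta_-$, and put $B=\{u\in\Theta:u<s\}$ and $I'=[\lambda,\max I]$. Then
\[
O_n(\hat\mu_n)\le W_n([s,\lambda[,I)+W_n(B,I'),
\]
and Lemma \ref{lem:contract} applies to both terms. The first is finite at $n=0$, so its expectations are summable. As $C(1)$ is $\mathcal G_0$-measurable, it remains to show that the second has finite mean at $n=C(1)$. Applying (F3) in each of the cases $\hat\mu_n\ge\tau$ and $\hat\mu_n<\tau$ gives
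\[
W_n(B,I')\le\frac{Z_n(B,\tau)}{Z_n(I',\tau)}+\frac{Z_n(\Theta_+,\tau)}{Z_n(I',\tau)}\,O_n(\hat\mu_n).
\]
Both fractions are finite constants, and $C(1)$ takes finitely many values. So \eqref{eq:wait} is sufficient.

Finally, for Gaussian rewards of variance $\sigma^2$ the Jeffreys prior is flat. Let $\psi$ and $\Psi$ be the standard normal density and distribution function, and let $w=\sqrt n(\mu-\tau)/\sigma>0$. Then
\[
\E\Big[\frac1{q_n(\hat\mu_n)}\Big]=\int_{\mathbb R}\frac{\psi(y-w)}{\Psi(y)}\,dy.
\]
The integrand is at most $2\psi(y-w)$ for $y\ge0$, and is $O(|y|e^{wy})$ as $y\to-\infty$. So the integral is finite and \eqref{eq:wait} holds.\hfill\BlackBox

\end{document}
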